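# The Capacity Limit of Learned Sequential Probability Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald-Kernel learns one score from $M$ training samples per class and accumulates it between two constant thresholds. We determine how far any method of this form can go. The error probabilities, averaged over the training set, must be controlled for all pairs of distributions. The sampling costs are measured at a fixed pair of distinct distributions with bounded log-likelihood ratio. In this setting we find the exact first-order trade-off between error exponents and sampling costs as $M\to\infty$. The best common error exponent per training sample is the Shannon capacity of the channel from label to observation. At this limit the optimal score is a centered posterior probability, and the two optimal costs have geometric mean $M/2$ for every pair. Two one-sided tests with separate scores are first-order optimal among all sequential tests. One score never attains both of their optimal costs, and its minimal training size is at least $e$ times theirs. The constant $e$ is sharp, and the ratio is unbounded.

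## 1 Introduction

A sequential test saves observations by stopping once the evidence suffices. With known class distributions, Wald's sequential probability ratio test (SPRT) accumulates log-likelihood ratios between two constant thresholds. It minimizes the expected sample size under both hypotheses at once [2].

When only labeled samples are available, Teng and Ertin [1] keep this structure and learn the score $f$. Their Wald-Kernel algorithm minimizes a bound on the sampling cost, subject to normalizing $e^f$ under one class and $e^{-f}$ under the other. Their analysis fixes the error levels and lets the training size grow. It leaves open how small the errors can be with $M$ training samples, what the test then costs, and whether the log-likelihood ratio remains the right target.

We answer these questions to first order in $M$, for every method of learning the score and thresholds. We require a distribution-free error guarantee and evaluate costs at a pair with bounded log-likelihood ratio.

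- We characterize all achievable error exponents and sampling costs. Gaussian kernel scores attain them.
- The best common exponent is a channel capacity. On the boundary of the exponent region, the optimal score and costs have closed forms.
- A learner whose score converges to the log-likelihood ratio can be confined to an arbitrarily small fraction of capacity, however it sets its thresholds.
- Simultaneous optimality under both hypotheses fails for every such pair. A second score restores it.

Section 2 sets up the problem, and Section 3 gives the trade-off. Section 4 derives the capacity limit and the price of using one score. Section 5 discusses earlier work, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2 Problem Statement

The training set $T$ contains $M$ independent samples $x_j^{(i)}\in\mathbb R^d$ from each law $P_i$, $i=0,1$, and any random seed used by the learner. The empirical laws are $\hat P_0,\hat P_1$. Under $\mathrm H_i$, an independent stream $Z_1,Z_2,\dots$ is i.i.d. from $P_i$. We write $Pf=\int f\,dP$, $D_{01}=D(P_0\|P_1)$ and $D_{10}=D(P_1\|P_0)$. Logarithms are natural.

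**Assumption 1.** $P_0\ne P_1$, and $r=dP_1/dP_0$ exists and is bounded away from $0$ and $\infty$.

This is assumed throughout for the pair at which costs are measured. It follows from the assumptions of [1].

### 2.1 Learned Sequential Probability Ratio Tests

A *test* uses $T$ and the stream to choose a stopping time $N\le\infty$, and declares a hypothesis if $N<\infty$. Its costs are $\mathrm N_i(T)=\mathrm E[N\mid T,\mathrm H_i]$.

**Definition 1.** A *learned SPRT* measurably maps $T$ to a score $f:\mathbb R^d\to\mathbb R$ and finite thresholds $a<0<b$. It stops when $S_n=\sum_{t\le n}f(Z_t)$ leaves $(a,b)$. It declares $\mathrm H_1$ at the upper threshold and $\mathrm H_0$ at the lower one.

The score may be unbounded. The learner may decline to test by returning $f=0$.

**Definition 2.** A test is *$(\alpha,\beta)$-valid* if, for every pair of laws generating the data, it declares $\mathrm H_1$ under $\mathrm H_0$ with probability at most $\alpha$, and $\mathrm H_0$ under $\mathrm H_1$ with probability at most $\beta$. These probabilities include the randomness of $T$.

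**Definition 3.** A point $(\lambda_0,\lambda_1,n_0,n_1)\in(0,\infty)^4$ is *achievable* by a class of tests if the following holds for every $\epsilon>0$ and all large $M$. The class contains an $(e^{-(\lambda_0-\epsilon)M},e^{-(\lambda_1-\epsilon)M})$-valid test which, at $(P_0,P_1)$, satisfies
$$\Pr\{\mathrm N_i(T)\le(n_i+\epsilon)M\text{ for }i=0,1\}\ge1-\epsilon .$$

Letting $\epsilon\to0$ slowly with $M$ gives an *achieving sequence* of tests.

## 3 The Optimal Learned SPRT

For a bounded function $g$ with $\sup g>0$, call $\theta$ *admissible* if $0\le\theta<\bar\theta(g)=1/(e^{\sup g}-1)$. Define
$$L(P,g)=\sup_{\theta\text{ admissible}}P\log\bigl(1+\theta(1-e^g)\bigr),\qquad J(P,f,b)=\inf_{\tau>0}\{\tau b+L(P,\tau f)\}.\tag{1}$$
By Lemma 1 below, $L(P,g)$ measures the divergence from $P$ to the laws that violate the Wald-Kernel normalization $Re^g\le1$. Thus $J$ combines two sources of error: a misleading training set and a misleading stream.

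**Theorem 1.** A point $(\lambda_0,\lambda_1,n_0,n_1)$ is achievable by learned SPRTs if and only if some bounded $f$ with $P_0f<0<P_1f$ satisfies
$$\lambda_0\le J(P_0,f,n_1P_1f),\qquad \lambda_1\le J(P_1,-f,-n_0P_0f).\tag{2}$$
Algorithm 1 achieves every such point without knowing $P_0$ or $P_1$.

Fix a bandwidth. Let $f_1,f_2,\dots$ enumerate the finite Gaussian kernel expansions that have rational weights and centers, take both signs, and satisfy $|f_j|\le1$.

**Algorithm 1 (training phase).** The input is $T,\alpha,\beta,n_0,n_1$.

1. For each $j\le M$, let $b_j$ and $-a_j$ be the least positive integers, or $\infty$ if none exist, with
$$MJ(\hat P_0,f_j,b_j/M)\ge\log\tfrac{M(M+1)}\alpha,\qquad MJ(\hat P_1,-f_j,-a_j/M)\ge\log\tfrac{M(M+1)}\beta .$$
2. Estimate the costs by
$$\hat N_{0j}=\frac{1-a_j}{(-\hat P_0f_j-M^{-1/4})_+},\qquad \hat N_{1j}=\frac{1+b_j}{(\hat P_1f_j-M^{-1/4})_+}.$$
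3. Return the triple $(f_j,a_j,b_j)$ minimizing $\max_i\hat N_{ij}/n_i$. Decline if the minimum is infinite.

This algorithm establishes attainability and is not intended to be efficient. Theorem 3 gives a simple rule for the capacity limit.

## 4 Capacity and Optimality

### 4.1 Capacity

For $0<w<1$, let
$$R_w=(1-w)P_0+wP_1,\qquad \eta_w=\frac{wr}{1-w+wr}.$$
Thus $\eta_w$ is the posterior probability of class 1 under prior $w$. The channel from label to observation has capacity $C=\max_wI(w)\le\log2$, where
$$I(w)=(1-w)D(P_0\|R_w)+wD(P_1\|R_w).$$

**Theorem 2.** The following hold for learned SPRTs.

(i) Positive exponents $(\lambda_0,\lambda_1)$ are achievable with some costs if and only if, for some $w$, $\lambda_i\le D(P_i\|R_w)$ for both $i$. The largest achievable common exponent is $C$.

(ii) If $\lambda_i=D(P_i\|R_w)$ for both $i$, the achievable costs are exactly
$$n_0\ge\frac{1-w}{2w},\qquad n_1\ge\frac{w}{2(1-w)}.\tag{3}$$
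Every $f$ as in Theorem 1 is then almost everywhere a positive multiple of $\eta_w-w$.

The bounds in (3) have product $1/4$. Hence any achievable pair of exponents is achievable with $\mathrm N_0\mathrm N_1\le(1+o(1))M^2/4$. Further test samples cannot enlarge the exponent region.

The obstruction is that an SPRT with a nonzero score also stops on a stream drawn from $R_w$. Its decision is wrong for one of the pairs $(R_w,P_1)$ and $(P_0,R_w)$. Either pair could have produced the training set.

The score in (ii) comes with explicit thresholds that are valid at every sample size.

**Theorem 3.** Fix $\alpha,\beta,w\in(0,1)$ and a measurable $\eta:\mathbb R^d\to[0,1]$, chosen independently of $T$. Decline unless
$$\prod_{j\le M}\frac{1-\eta(x_j^{(0)})}{1-w}\ge\frac1\alpha\quad\text{and}\quad\prod_{j\le M}\frac{\eta(x_j^{(1)})}{w}\ge\frac1\beta .$$
Otherwise use
$$f=\eta-w,\qquad a=-\tfrac12\sum_jf(x_j^{(1)}),\qquad b=-\tfrac12\sum_jf(x_j^{(0)}).$$
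This learned SPRT is $(\alpha,\beta)$-valid for every $M$.

Take $\eta=\eta_w$ and exponents strictly below $D(P_i\|R_w)$. By the law of large numbers and Wald's identity, this rule has the minimal costs in (3) to first order.

The log-likelihood ratio is the population optimum of well-specified Wald-Kernel. Converging to it imposes a further limit.

**Theorem 4.** Suppose the scores of an achieving sequence of learned SPRTs satisfy $P_0(|f-\log r|>\delta)\to0$ in probability for every $\delta>0$. Then, with $B=\operatorname{ess\,sup}\log r$,
$$\lambda_0\le\log(1+D_{01}/B).$$

### 4.2 The Price of One Score

A *two-score test* accumulates two learned scores. It declares $\mathrm H_1$ when the first sum reaches a constant upper threshold, or $\mathrm H_0$ when the second reaches a constant lower threshold, whichever happens first. Ties are broken arbitrarily.

The benchmark is the generalized Jensen–Shannon divergence [3], [4]:
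$$G(P,Q,n)=\min_R\{D(P\|R)+nD(Q\|R)\}.\tag{4}$$
The minimizer is $R=(P+nQ)/(1+n)$.

**Theorem 5.** A point is achievable by arbitrary tests if and only if
$$\lambda_0\le G(P_0,P_1,n_1),\qquad\lambda_1\le G(P_1,P_0,n_0).\tag{5}$$
Two-score tests with Gaussian kernel scores achieve every such point.

**Theorem 6.** (i) No point with equality in both parts of (5) is achievable by learned SPRTs.

(ii) The supremum of the common exponents achievable by two-score tests is $D_*=\min(D_{01},D_{10})$. Over pairs satisfying Assumption 1,
$$\inf D_*/C=e,\qquad\sup D_*/C=\infty .$$

To first order, errors $\alpha=\beta\to0$ with costs $O(\log(1/\alpha))$ therefore require $\log(1/\alpha)/C$ training samples per class with one score. With two scores they require $\log(1/\alpha)/D_*$.

## 5 Comparison to Previous Works

### 5.1 Universal Classification

Gutman [3] identified $G$ for fixed-length tests on finite alphabets. Haghifam, Tan and Khisti [4] obtained the costs given by equality in (5), for common exponents up to the Chernoff information. Their test recomputes an empirical divergence at each step and always decides, so its error guarantee depends on the pair. Li and Wang [5] found optimal exponents under universal constraints on the stopping time. Ramdas [6] attains weighted Jensen–Shannon rates in nonparametric two-sample testing, including with a frozen kernel score.

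The benchmark (5) and its change-of-measure converse thus follow established lines. Theorem 5 adds that two random walks with constant thresholds attain it. Theorems 1, 2 and 6 determine what is lost under the structure of [1], which these works do not impose.

### 5.2 Learned Scores

Boroumand and Guillén i Fàbregas analyze SPRTs with a prescribed mismatched score [7], and a plug-in test with a known null and a growing training set [8]. Hsu and Shekhar [9] give necessary and sufficient training sizes for classifier-based power-one tests, leaving tightness open. We know of no earlier matching bounds over all learned SPRTs.

Bounded transforms of $r$ are familiar from robust testing [10] and relative density-ratio estimation [11]. Theorem 2 shows that one such transform is forced at the capacity limit.

### 5.3 Threshold Calibration

Henkes, van Parys and Zwart [12] study data-driven capital buffers when the ruin probability is exponentially small in the sample size. For a fixed score and one threshold, this is our calibration problem. We claim no novelty for balancing a divergence against a Lundberg exponent in (1). Our problem adds the choice of score, the coupling of two thresholds, and a converse for arbitrary data-dependent scores.

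Lemma 1(a,b) is a form of the duality of Honda and Takemura [13]. The factor $M+1$ in Lemma 2 comes from universal portfolios [14]. The inequality in Theorem 6(ii) is proved by functional domination [15].

## 6 Numerical Examples

### 6.1 Binary Observations

Let the classes be Bernoulli$(0.1)$ and Bernoulli$(0.9)$. Then $C\approx0.368$ and $D_*\approx1.758$. Wald's formula and Theorems 2 and 5 give the following first-order values.

| Test | Cost at errors $e^{-CM}$ | Supremum of common exponents |
|---|---|---|
| SPRT with known laws | $0.21M$ | $\infty$ |
| Best two-score test | $0.32M$ | $1.758$ |
| Best learned SPRT | $0.50M$ | $0.368$ |

### 6.2 Truncated Gaussians

Let the classes be $\mathcal N(\mp\frac12,1)$ conditioned on $[-K,K]$. Then $\log r(x)=x$ and $B=K$. As $K\to\infty$, $D_{01}\to1/2$, while Pinsker's inequality keeps $C$ bounded away from zero. Theorem 4 limits every consistent log-likelihood ratio learner to exponent $(1+o(1))/(2K)$. Its fraction of capacity tends to zero.

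## 7 Conclusion

Under a distribution-free error guarantee and Assumption 1, we have found the first-order limits of the Wald-Kernel architecture. Changing the learned score can raise the common exponent to capacity and no further. A second score gives the optimum over all tests.

The one-score converses do not cover time-varying thresholds, abstention after sampling has begun, or validity restricted to a parametric model. Second-order terms remain open.

## Appendix A: Proof of Theorem 1

Call a law *regular* if its density with respect to $P_0$ is bounded away from $0$ and $\infty$. Statements about the lower threshold follow from those about the upper one by exchanging the classes and negating the score. Note that $J$ is nondecreasing in $b$, and $J(P,cf,cb)=J(P,f,b)$ for $c>0$.

We use Lundberg's bound, a case of Ville's inequality. If $\tau\ge0$ and $Re^{\tau f}\le1$, the walk driven by $R$ ever reaches $b>0$ with probability at most $e^{-\tau b}$.

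**Lemma 1.** Let $g$ be bounded with $\sup g>0$.

(a) If $Re^g\ge1$, then $L(P,g)\le D(P\|R)$.

(b) If $P$ is regular and $\sup g=\operatorname{ess\,sup}g$, then $L(P,g)$ is the infimum of $D(P\|R)$ over regular $R$ with $Re^g>1$.

(c) $L(P,\tau g)$ is nonincreasing in $\tau>0$.

*Proof.* Put $h_\theta=1+\theta(1-e^g)$. Part (a) follows from $P\log h_\theta\le D(P\|R)+\log Rh_\theta$.

For (b), let $\phi(\theta)=P\log h_\theta$ and $m_\theta=P(1/h_\theta)$. Then $\phi$ is concave and $\theta\phi'(\theta)=1-m_\theta$. There are three cases.

- If $\phi'(0)\le0$, then $R=P$ has $Re^g\ge1$.
- If $\phi'(\theta)=0$ for an admissible $\theta>0$, take $R=h_\theta^{-1}P$. This is a law with $Re^g=1$ and $D(P\|R)=\phi(\theta)$.
- Otherwise $m_\theta<1$ for all admissible $\theta>0$. Take $R=h_\theta^{-1}P+(1-m_\theta)P(\cdot\mid A)$, where $A=\{g>\sup g-\delta\}$. Then $D(P\|R)\le\phi(\theta)$. Also $\theta(1-Re^g)=Rh_\theta-1\le\sup_Ah_\theta$, which tends to zero as $\theta\uparrow\bar\theta(g)$ and $\delta\downarrow0$.

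So for every $\delta'>0$, some regular $R$ has $D(P\|R)\le L(P,g)$ and $Re^g\ge1-\delta'$. Mix it with weight $\epsilon$ on $P(\cdot\mid g>\frac12\sup g)$. The divergence increases by at most $-\log(1-\epsilon)$. If $\delta'$ is small in terms of $\epsilon$, the mean of $e^g$ now exceeds $1$. Together with (a), this proves (b).

For (c), let $\tau'<\tau$ and $\theta'=\theta\tau/\tau'$. Convexity gives $\theta'(1-e^{\tau'z})\ge\theta(1-e^{\tau z})$ for all real $z$. Hence $\theta'$ is admissible for $\tau'g$ whenever $\theta$ is admissible for $\tau g$, and its integrand is at least as large. ∎

Part (a) and Jensen's inequality give
$$\begin{aligned}J(P,f,b)&\le D(P\|R)+\tau b&&\text{if }\tau>0\text{ and }Re^{\tau f}\ge1,\\ J(P,f,b)&\le D(P\|R)&&\text{if }Rf\ge0.\end{aligned}\tag{6}$$

**Lemma 2.** Fix a bounded $f$ with $\sup f>0$. Let $X_1,\dots,X_M,Z_1,Z_2,\dots$ be i.i.d. from any law $R$. Let $\hat P$ be the empirical law of the $X_j$, and let $b>0$ be a function of them. Put $A=\{MJ(\hat P,f,b/M)\ge\log((M+1)/\alpha)\}$. Then
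$$\Pr(A\text{ and }S_n\ge b\text{ for some }n)\le\alpha .$$

*Proof.* We may assume $R(f>0)>0$, so $\tau_*=\sup\{\tau\ge0:Re^{\tau f}\le1\}$ is finite. By Lundberg's bound, the probability is at most $\mathrm E[1_Ae^{-\tau_*b}]$.

Fix $\tau>\tau_*$. The variables $Y_j=1+\bar\theta(\tau f)(1-e^{\tau f(X_j)})$ are independent and nonnegative, with mean at most $1$. Let $U_k$ be the average of all products of $k$ of them with distinct indices. Then
$$e^{ML(\hat P,\tau f)}=\sup_{0\le s<1}\prod_j(1-s+sY_j)=\sup_{0\le s<1}\sum_{k=0}^M\binom Mks^k(1-s)^{M-k}U_k\le\sum_{k=0}^MU_k .$$
The right side has mean at most $M+1$. On $A$ we have $e^{-\tau b}\le\alpha e^{ML(\hat P,\tau f)}/(M+1)$. Take expectations and let $\tau\downarrow\tau_*$. ∎

Let $K_i$ be the set of pairs $(n,Q)$, with $n>0$ and $Q$ regular, such that $D(P_i\|R)+nD(Q\|R)<\lambda_i$ for some regular $R$.

**Lemma 3.** Take an achieving sequence of arbitrary tests, and let $(n,Q)\in K_i$. Draw $T$ from $(P_0,P_1)$ and the stream from $Q$. The probability of declaring $\mathrm H_{1-i}$ by time $nM$ tends to zero.

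*Proof.* Replace both the class-$i$ training law and the stream law by $R$. By validity, the event then has probability at most $e^{-(\lambda_i-o(1))M}$. Let $\Lambda$ be the log-likelihood ratio of the original experiment to this one, up to time $\lfloor nM\rfloor$. In the original experiment, $\Lambda/M\to D(P_i\|R)+nD(Q\|R)$ in probability. For $\lambda'$ strictly between this limit and $\lambda_i$, the original probability is at most
$$e^{(\lambda'-\lambda_i+o(1))M}+\Pr(\Lambda>\lambda'M)\to0.\qquad∎$$

### Sufficiency

Algorithm 1 is valid by Lemma 2 at levels $\alpha/M$ and $\beta/M$, with a union bound over $j$.

By Hoeffding's inequality, with probability tending to one, $|\hat P_if_j-P_if_j|\le M^{-1/4}$ for both $i$ and all $j\le M$. A walk with increments in $[-1,1]$ and mean $\mu>0$ reaches $b$ in expected time at most $(b+1)/\mu$, by Wald's identity. Hence, on this event, every $\hat N_{ij}$ bounds the corresponding cost. It remains to find one $j$ with small estimated costs.

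Let $f$ satisfy (2), scaled so that $|f|\le1/2$. Fix $0<\epsilon<\min_i\lambda_i$, and put $b=n_1P_1f$ and $\lambda=\lambda_0-\epsilon/2$. Choose $\delta>0$ with $\delta b<\epsilon/2$. By (2), there are an integer $K$ and numbers $\theta_k$, admissible for $k\delta f$, such that
$$K\delta b>\lambda,\qquad(k-1)\delta b+P_0\log\bigl(1+\theta_k(1-e^{k\delta f})\bigr)>\lambda\quad(1\le k\le K).\tag{7}$$
Conversely, for any law, score and threshold, inequalities of the form (7) imply $J>\lambda$. This follows from Lemma 1(c) and $L\ge0$.

By Lusin's theorem, $f$ is a limit in $P_0$-measure of compactly supported continuous functions with values in $[\inf f,\sup f]$. Finite Gaussian expansions are uniformly dense in $C_0(\mathbb R^d)$ [16]. So some sequence of the $f_j$ converges to $f$ in measure, with $\limsup\,\sup f_j\le\sup f$ and $\liminf\,\inf f_j\ge\inf f$.

Far enough along this sequence, the $\theta_k$ remain admissible and (7) holds for $f_j$ with $b=n_1P_1f_j>0$. So do the analogous inequalities for class 1. Fix such a $j$.

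With probability tending to one, these finitely many strict inequalities also hold for the empirical laws. For $\alpha=e^{-(\lambda_0-\epsilon)M}$ and large $M$, this gives $b_j\le Mn_1P_1f_j+1$. Hence $\hat N_{1j}\le(n_1+o(1))M$, and likewise $\hat N_{0j}\le(n_0+o(1))M$. The selected index satisfies the same bounds.

### Necessity

Take an achieving sequence of learned SPRTs, with error levels $\alpha_M,\beta_M$.

*Step 1: large increments are rare.* Choose $\rho\in(0,1)$ and $\kappa>0$ with
$$-\log(1-\rho)-\kappa\log\rho<\min_i\lambda_i .$$
Let $k=\lceil\kappa M\rceil$. For the learned triple $(f,a,b)$, put $A^+=\{f\ge b/k\}$ and $A^-=\{f\le a/k\}$. If the first $k$ observations lie in $A^+$, the test declares $\mathrm H_1$.

For a dyadic cube $H$ with $P_0(H)>0$, apply validity to the pair $\bigl((1-\rho)P_0+\rho P_0(\cdot\mid H),\,P_1\bigr)$. This gives
$$\alpha_M\ge(1-\rho)^M\rho^k\,\mathrm E\bigl[P_0(A^+\mid H)^k\bigr],$$
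where $T$ is drawn from $(P_0,P_1)$ in the expectation.

Multiply by $P_0(H)$ and sum over the cubes of side $2^{-m}$. As $m\to\infty$, martingale convergence and dominated convergence give
$$\mathrm E\,P_0(A^+)\le\alpha_M(1-\rho)^{-M}\rho^{-k}.$$
This is exponentially small. By symmetry, so is $\mathrm E\,P_1(A^-)$. Assumption 1 then shows that $MP_0(A^+\cup A^-)\to0$ in probability.

*Step 2: a limiting score.* Choose countable dense subsets of $K_0$ and $K_1$ in the separable space $\mathbb R\times L^1(P_0)$. Each of the following functions of $T$ tends to zero in probability:

- $MP_0(A^+\cup A^-)$;
- the two conditional error probabilities at $(P_0,P_1)$;
- the conditional probability of the event in Lemma 3, for each chosen $(n,Q)$.

A diagonal argument gives deterministic training sets $T_M$ along which they all vanish and $\mathrm N_i(T_M)\le(n_i+o(1))M$. Rescale the resulting triples $(f_M,a_M,b_M)$ so that $b_M-a_M=M$.

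Let $\tilde f_M$ be zero on $A^+\cup A^-$ and equal to $f_M$ elsewhere. Then $a_M/k<\tilde f_M<b_M/k$, so $|\tilde f_M|\le1/\kappa$. Pass to a subsequence along which
$$a_M/M\to a,\qquad b_M/M\to b,\qquad\tilde f_M\to f\ \text{ weakly in }L^2(P_0).$$
We have $a\le0\le b$, $b-a=1$, and $a/\kappa\le f\le b/\kappa$ almost everywhere. Take a version of $f$ whose supremum and infimum equal the essential ones.

Fix a regular stream law $Q$ and $n>0$. With probability tending to one, the walks for $f_M$ and $\tilde f_M$ agree up to time $nM$. Also $Q\tilde f_M\to Qf$. Kolmogorov's maximal inequality therefore gives
$$\frac1M\max_{j\le nM}|S_j-jQf|\to0\quad\text{in probability}.\tag{8}$$

*Step 3: the limit is nondegenerate.* By Markov's inequality and the vanishing error, under $\mathrm H_1$ the walk reaches $b_M$ by time $2n_1M$ with probability bounded away from zero. The walk for $\tilde f_M$ cannot do so in $k$ steps or fewer. So (8) gives $tP_1f\ge b$ for some $t\ge\kappa$. Similarly, $t'P_0f\le a$ for some $t'\ge\kappa$.

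If $b=0$, then $f\le0$ and $P_1f\ge0$, so $f=0$ almost everywhere. This forces $a=0$, contradicting $b-a=1$. Thus $b>0$, and symmetrically $a<0$. It follows that $P_0f<0<P_1f$.

*Step 4: the limit satisfies (2).* Let $Q$ be regular with $Qf>0$. By (8) and $a<0<b$, the test declares $\mathrm H_1$ with probability tending to one, and $N/M\to b/Qf$ in probability.

Taking $Q=P_1$ gives $b\le n_1P_1f$. The choice of $T_M$ gives $nQf\le b$ on the dense subset of $K_0$, and hence on all of $K_0$.

Suppose $\tau b+L(P_0,\tau f)<\lambda_0$ for some $\tau>0$. Lemma 1(b) supplies $b'>b$ and a regular $R$ with $Re^{\tau f}>1$ and $\tau b'+D(P_0\|R)<\lambda_0$. Let $Q$ be proportional to $e^{\tau f}R$. Then
$$0\le D(Q\|R)=\tau Qf-\log Re^{\tau f}<\tau Qf .$$
With $n=b'/Qf$, we obtain $(n,Q)\in K_0$ and $nQf>b$, a contradiction. Therefore
$$\lambda_0\le J(P_0,f,b)\le J(P_0,f,n_1P_1f).$$
The second inequality in (2) is symmetric. ∎

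## Appendix B: Proofs of Theorems 2–4

**Lemma 4.** Suppose $\log Y$ is bounded $P$-almost surely and $PY\ge1$. Then, for every $\tau>0$,
$$\frac\tau2(PY-1)+P\log\frac{1-e^{-\tau Y}}{1-e^{-\tau}}\ge P\log Y .$$

*Proof.* The left side minus the right side is $Ps(\tau Y/2)-s(\tau/2)$, where $s(z)=\log(\sinh z/z)$. On $(0,\infty)$, $s$ is increasing and $s''=z^{-2}-\sinh^{-2}z>0$. Apply Jensen's inequality. ∎

**Proof of Theorem 2.** *Achievability.* Take $f=\eta_w-w$ and $Y=dP_0/dR_w=1-f/(1-w)$. Then $P_0Y=R_wY^2\ge1$. Since $\inf Y>0$, the value $\theta=1/(e^\tau-1)$ is admissible for $\tau(1-Y)$. For this value,
$$1+\theta(1-e^{\tau(1-Y)})=\frac{1-e^{-\tau Y}}{1-e^{-\tau}} .$$
Lemma 4 and scale invariance give $J(P_0,f,-P_0f/2)\ge D(P_0\|R_w)$.

We have $R_wf=0$ and $P_0f<0<P_1f$. Hence $-P_0f/2=n_1P_1f$ for $n_1=w/(2(1-w))$. The other class is symmetric. Theorem 1 now gives sufficiency in (i) and (ii).

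*Necessity in (i).* Given $f$ as in Theorem 1, choose $w$ with $R_wf=0$. Applying (6) to $f$ and $-f$ gives $\lambda_i\le D(P_i\|R_w)$.

The function $w\mapsto D(P_0\|R_w)$ is convex and vanishes only at $0$, so it is strictly increasing. Likewise, $D(P_1\|R_w)$ strictly decreases to zero. Their minimum is largest where they cross. Since $I'(w)=D(P_1\|R_w)-D(P_0\|R_w)$, their common value there is $C$.

*Necessity in (ii).* Let $R=R_w$ and $g=d(P_1-P_0)/dR$. Then
$$dP_0/dR=1-wg,\qquad dP_1/dR=1+(1-w)g,\qquad\eta_w-w=w(1-w)g .$$
Let $f$ be as in Theorem 1. The argument for (i), with strict monotonicity, forces $Rf=0$.

Put $h=g-f\,R(fg)/R(f^2)$. For small $|\delta|$, the measure $(1+\delta h)R$ is a law under which $f$ has mean zero. By (6), $\lambda_0\le\lambda_0-P_0\log(1+\delta h)$ for both signs of $\delta$. Hence
$$0=P_0h=-wR(gh)=-wR(h^2).$$
So $f$ is almost everywhere a multiple of $g$. The multiple is positive because $P_1f>0$. Rescale so that $f=g$ almost everywhere.

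Let $V=Rg^2$ and $0<c<1/2$. For small $\tau>0$, the law $R'=(1-c\tau g)R$ satisfies
$$R'e^{\tau g}=1+(\tfrac12-c)V\tau^2+O(\tau^3)\ge1,\qquad D(P_0\|R')=\lambda_0-cwV\tau+O(\tau^2).$$
Since $P_1g=(1-w)V$, (2) and (6) give $n_1(1-w)V\ge cwV$. Let $c\uparrow1/2$. The bound on $n_0$ is symmetric. ∎

**Proof of Theorem 3.** Let $Q$ be any class-0 law. Put $Y=(1-\eta)/(1-w)$, $Y_j=Y(x_j^{(0)})$ and $A=\{\prod_jY_j\ge1/\alpha\}$. After division by $1-w$, the score is $1-Y$ and the upper threshold is $b'=\frac12\sum_j(Y_j-1)$. On $A$, the arithmetic–geometric mean inequality gives $b'>0$.

If $QY\le1$, then $\Pr(A)\le\alpha$ by Markov's inequality. If $Y\ge1$ almost surely, the walk never rises. In the remaining case, some $\tau>0$ satisfies $Qe^{\tau(1-Y)}=1$. Then
$$W=\prod_j\frac{1-e^{-\tau Y_j}}{1-e^{-\tau}}$$
is nonnegative with mean $1$. On $A$, Lemma 4 with $P=\hat P_0$ gives $e^{\tau b'}W\ge\prod_jY_j\ge1/\alpha$. By Lundberg's bound, the false alarm probability is at most $\mathrm E[1_Ae^{-\tau b'}]\le\alpha$.

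For the other error, use $Y=\eta/w$ and the class-1 sample. ∎

**Proof of Theorem 4.** In Step 2 of Appendix A, also require the unscaled scores to converge to $\log r$ in $P_0$-measure along $T_M$. The rescaled scores are bounded by $1/\kappa$ outside sets of vanishing measure. Since $\log r$ is not almost everywhere zero, the scale factors are bounded. The limit is therefore $f=c\log r$, with $c>0$ by Step 3.

For $0<B'<B$, put
$$\rho=\frac{D_{01}}{D_{01}+B'},\qquad R=(1-\rho)P_0+\rho P_0(\cdot\mid\log r>B').$$
Then $Rf\ge0$. By (2) and (6), $\lambda_0\le D(P_0\|R)\le-\log(1-\rho)$. Let $B'\uparrow B$. ∎

## Appendix C: Proof of Theorem 5

*Necessity.* If $G(P_0,P_1,n_1)<\lambda_0$, then $(n,P_1)\in K_0$ for some $n>n_1$. Lemma 3 and validity give $\Pr(N\le nM\mid\mathrm H_1)\to0$. But the cost bound and Markov's inequality make this probability at least $1-n_1/n-o(1)$. The other inequality is symmetric.

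*Sufficiency.* Modify Algorithm 1 to minimize $\hat N_{1j}$ and $\hat N_{0j}$ separately. Use the first minimizer with its upper threshold, and the second with its lower threshold. The sufficiency proof in Appendix A applies to each side.

By symmetry, it is enough to show, for every $n>0$, that
$$J(P_0,f,nP_1f)\ge G(P_0,P_1,n),\qquad\text{where }f=\log\frac{dP_1}{dR},\quad R=\frac{P_0+nP_1}{1+n}.\tag{9}$$
This score is bounded, with $P_1f>0$ and $P_0f=D(P_0\|R)-D_{01}<0$.

Put $u(t)=\log(1+1/t)$ and $\Phi(t)=\log(1+t)+tu(t)$. Then $f=u(n)-u(nr)$, and
$$nP_1f=nu(n)-P_0[nr\,u(nr)],\qquad G(P_0,P_1,n)=\Phi(n)-P_0\Phi(nr).$$
Fix $\tau>0$. The value $\theta=1/(e^{\tau u(n)}-1)$ is admissible for $\tau f$, and
$$1+\theta(1-e^{\tau f})=\frac{1-e^{-\tau u(nr)}}{1-e^{-\tau u(n)}} .$$
Consequently,
$$\tau nP_1f+L(P_0,\tau f)-G(P_0,P_1,n)\ge P_0F(nr)-F(n),$$
where
$$F(t)=\log(1-e^{-\tau u(t)})-\tau tu(t)+\Phi(t).$$
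Since $P_0r=1$, Jensen's inequality proves (9) once we show that $F$ is convex.

Set $x=u(t)/2$, which decreases in $t$. Using $\Phi'=u$, $u'=-4\sinh^2x$ and $tu'=e^{-2x}-1$, we obtain
$$F'(t)=2(1-\tau)x+\tau\sinh2x-2\tau\sinh^2x\,\coth\tau x .$$
Differentiating this expression in $x$ gives
$$2\sinh^2x\,\bigl[(\coth x-\tau\coth\tau x)^2-(1-\tau)^2\bigr].$$
The function $z\coth z$ has derivative $(\sinh2z-2z)/(\cosh2z-1)\in[0,1]$ for $z>0$. Comparing its values at $x$ and $\tau x$ shows that the bracket is nonpositive. Thus $F'$ is nonincreasing in $x$ and nondecreasing in $t$. ∎

## Appendix D: Proof of Theorem 6

(i) Suppose $f$ is as in Theorem 1 and both parts of (5) are equalities. Let $R=(P_0+n_1P_1)/(1+n_1)$ and $\tau_0=\sup\{\tau\ge0:Re^{\tau f}\le1\}$. Then $\tau_0$ is finite and $Re^{\tau_0f}=1$.

Letting $\tau\downarrow\tau_0$ in (6) gives
$$D(P_0\|R)+n_1D(P_1\|R)=\lambda_0\le D(P_0\|R)+\tau_0n_1P_1f .$$
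Hence $D(P_1\|e^{\tau_0f}R)\le0$. So $P_1=e^{\tau_0f}R$, and $\tau_0>0$. The symmetric argument supplies $\tau_1>0$ such that, almost everywhere,
$$\frac1{\tau_0}\log\frac{(1+n_1)r}{1+n_1r}=f=\frac1{\tau_1}\log\frac{r+n_0}{1+n_0}.$$

As functions of $\log r$, the left side is strictly concave and the right side is strictly convex. They agree at $0$, so they can agree at no more than one other point. But $\log r$ takes both signs with positive probability. This is a contradiction.

(ii) From (4), $D(P_0\|R_{n/(1+n)})\le G(P_0,P_1,n)\le D_{01}$. The left side tends to $D_{01}$ as $n\to\infty$. With Theorem 5 and symmetry, this identifies the supremum as $D_*$.

Fix $w$ and write $m(y)=(1-w)y+w$. Then $I(w)=P_1\psi(1/r)$, where
$$\psi(y)=(1-w)y\log y-m(y)\log m(y).$$
We have $\psi(1)=\psi'(1)=0$ and $\psi''(y)=w(1-w)/(y\,m(y))$, so $\psi\ge0$.

Let $c=w\log(1/w)$ and $\Delta(y)=c(y\log y-y+1)-\psi(y)$. Then $\Delta(0)=\Delta(1)=\Delta'(1)=0$. The function
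$$y\Delta''(y)=c-\frac{w(1-w)}{m(y)}$$
is increasing, and it is positive at $y=1$. So for some $y_0<1$, $\Delta$ is concave on $[0,y_0]$ and convex on $[y_0,\infty)$. Convexity gives $\Delta\ge0$ on the second interval. Concavity then gives it on the first.

Integrating, $I(w)\le w\log(1/w)D_{01}\le D_{01}/e$. By symmetry, $C\le D_*/e$.

For sharpness, take $P_0=\mathrm{Bernoulli}(\delta^2)$ and $P_1=\mathrm{Bernoulli}(\delta)$, with $\delta\to0$. Then $D_{01}\sim\delta$. With $w=1/e$, we have $C\ge\delta\psi(\delta)\sim\delta/e$.

For unboundedness, take Bernoulli$(\delta)$ and Bernoulli$(1-\delta)$. Then $D_*\to\infty$ while $C\le\log2$. ∎
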